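# MATEO: The Optimal Time of Distributed, Streaming PCA on Every Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nodes that observe a common data stream can learn its principal component sooner by pooling their samples, but pooling takes time. This paper determines how long the task takes, up to logarithmic factors, for every connected graph, every node and every communication speed. The dimension is large, and each sample is used for one matrix–vector product, as in Oja's method. Let $n$ be the noise variance over the squared eigengap, $\kappa$ the inverse relative eigengap, and $\tau_c(m)$ the time node $c$ needs to pool $m$ fresh samples. Beyond the statistical cost, the time is governed by $\sum_{k\le\sqrt\kappa}\tau_c(n/k^4)$. A new algorithm, *Multiscale Accelerated Tree Estimation from Oja corrections (MATEO)*, attains this bound from a random start, with one vector per message. No randomized algorithm does better, even with unlimited memory and bandwidth. Consequently, the centralized rate never requires more than about $N^{1/3}$ crossings of an $N$-node network in total. Moreover, the network merely adds its diameter to the running time on grids of dimension at most three, and this fails from dimension four on.**

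***Index Terms*—Communication complexity, distributed learning, lower bounds, Oja's method, principal component analysis, streaming data**

## I. Introduction

Principal component analysis (PCA) of a high-dimensional stream is usually carried out by multiplying each sample with a current vector and then discarding the sample. When the stream arrives at $N$ nodes, one hopes for an error of order $1/\sqrt{Nt}$ at time $t$. The C-DIEGO algorithm of Zulqarnain, Gang and Bajwa [1] pursues this rate on an arbitrary graph by running $T_c=O(T_{mix}\log(Nt))$ consensus rounds between consecutive samples, where $T_{mix}$ is the mixing time. The network must therefore mix faster than the data arrive.

This leaves open how much communication is necessary, and how long PCA takes on a given network of a given speed. An eigensolver needs many products in sequence. An accurate product needs samples from distant nodes, whereas a quick one can use only nearby nodes.

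We determine the optimal compromise. Up to logarithmic factors, the $k$-th most accurate product needs a fraction $k^{-4}$ of the samples needed by the most accurate one. The time spent collecting these batches is unavoidable on every graph.

### A. Relation to Prior Work

Oja's method [2] attains the optimal centralized rate [3], and a variance bound on matrix-valued samples suffices for this [4]. A linear speedup under exact network-wide averaging was shown in [5], and [1] replaces exact averaging with consensus. Momentum reduces the number of iterations to about $\sqrt\kappa$ [6]. Aguié, Even and Massoulié [7] obtain this acceleration for decentralized PCA of stored matrices, improving on [8]. A method that averages over the whole network in each of $\sqrt\kappa$ iterations still pays $\sqrt\kappa$ times the diameter. With a coordinator, Garber, Shamir and Srebro [9] need only $\tilde O(N^{1/4})$ rounds, but their nodes store and revisit all samples.

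The closest precedent for a characterization on every graph is due to Tyurin and Richtárik [10], for stochastic optimization with additive noise. Our pooling time is a version of their equilibrium time. Aggregating toward one node, and deriving lower bounds from random passage times, also follow their work. Their complexity is an iteration count times one pooling time, whereas PCA turns out to involve all scales at once. Lower bounds for convex problems on particular communication patterns appear in [11], [12].

Several other tools are borrowed. The algorithm uses shift-and-invert [13], the random-start analysis of [3], and variance reduction around a reference vector [14]. Its solver combines several momentum buffers [15], [16] with nested batches in the spirit of [17]. The lower bound builds on probabilistic zero-chains [18] and on the idea of pointer chasing [19].

### B. Our Contributions

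Theorem 1 gives an algorithm for every graph, and Theorem 2 gives a matching lower bound at every node. To our knowledge, this is the first such characterization for streaming PCA. It yields the time at which the rate $1/\sqrt{Nt}$ becomes attainable, a cube-root law for the number of consensus rounds, and a critical grid dimension.

The algorithm applies the data only to dyadic second differences of its iterates. The lower bound interleaves all scales in one matrix, which prevents an algorithm from handling different scales in different parts of the network.

### C. Notation and Organization

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_{L^2}=(\mathbb E\|x\|^2)^{1/2}$. The sine of the angle between two lines is $\sin(u,w)$, which is a metric on lines. For a random matrix, define the norm
$$\|X\|_\star=\sup_{\|x\|=1}\max\{\|Xx\|_{L^2},\|X^Tx\|_{L^2}\}.$$
If $X$ and $y$ are independent, then $\|Xy\|_{L^2}\le\|X\|_\star\|y\|_{L^2}$. Hence $\|\cdot\|_\star$ is submultiplicative on independent factors. The letter $C$ denotes large absolute constants. In Sec. III, $\tilde O$ hides powers of $\log(d\kappa/\epsilon)$.

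Sec. II gives the model, Sec. III the algorithm and both theorems, and Sec. IV their consequences. Sec. V concludes. The lemmas are proved in the appendices, each of which has its own local notation.

## II. Problem Formulation

The network is a connected undirected graph on $N$ nodes, with a nonnegative latency on each edge. Let $\rho(i,j)$ be the shortest-path latency and $D=\max_{i,j}\rho(i,j)$. Running $T_c$ consensus rounds per sample corresponds to latency $1/T_c$ on each edge, and we allow $T_c<1$. Forcing messages to wait for synchronized rounds at most doubles this latency.

At each time $t=1,2,\dots$, node $i$ receives an independent copy $A_{i,t}$ of a random positive semidefinite $d\times d$ matrix $A$, as in [3], [4]. The data of [1] are the case $A=xx^T$. The mean $\Sigma$ has eigenvalues $\lambda_1>\lambda_2\ge\cdots$ and top unit eigenvector $q$. For known $\lambda,\Lambda,v>0$ we assume:

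- **A1:** $\lambda_1\le\lambda$ and $\lambda_1-\lambda_2\ge\Lambda$.
- **A2:** $\|\mathbb E(A-\Sigma)^2\|\le v$.

Put $\kappa=\lambda/\Lambda$ and $n=v/\Lambda^2$. Throughout, $\kappa\ge6$ and the target error is $\epsilon\in(0,1/4]$.

At each *point* $z=(i,t)$, an algorithm chooses a query $u(z)$ and observes the Oja correction $A_zu(z)$. Write $(i,s)\prec(j,t)$ if $s<t$ and $\rho(i,j)\le t-s$. The query at $z$ may be any measurable function of shared randomness and of the corrections at points $z'\prec z$. The output of node $o$ at time $T$ is a unit vector $\hat u$, which may use the corrections at all $(i,s)$ with $s+\rho(i,o)\le T$. The algorithm *succeeds* if $\sin(\hat u,q)\le\epsilon$ with probability at least $3/4$.

A *span algorithm* keeps its queries and output in the span of a starting vector and the available corrections. Its coefficients are arbitrary. C-DIEGO is an example.

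The graph enters through the *pooling time*
$$\tau_c(m)=1+V_c^{-1}(m),\qquad V_c(s)=\sum_{j}\big(s-\rho(c,j)\big)_+ .$$
The function $V_c$ is convex and increasing, with $V_c(0)=0$. It satisfies $V_{c'}(s+\rho(c,c'))\ge V_c(s)$ and $N(s-D)\le V_c(s)\le Ns$. Therefore, for $a\ge1$,
$$\tau_c(am)\le a\tau_c(m),\qquad \tau_{c'}(m)\le\tau_c(m)+\rho(c,c'),\qquad \frac mN\le\tau_c(m)\le1+D+\frac mN.\tag{1}$$
We will show that the optimal time at node $o$ is, up to logarithmic factors,
$$\boxed{\,T_o(\epsilon)=\tau_o(n/\epsilon^2)+\min_c\{\rho(o,c)+S_c\},\qquad S_c=\sum_{1\le k\le\sqrt\kappa}\tau_c(n/k^4).\,}\tag{2}$$

## III. Proposed Algorithm: Multiscale Accelerated Tree Estimation from Oja Corrections (MATEO)

One ordinary node $c$ acts as a leader, and all communication is between neighbors. The only network operation is $\mathrm{Batch}(w,m)$.

To run it, put $s=V_c^{-1}(m)$. The leader sends $w$ down a shortest-path tree to all nodes $j$ with $\rho(c,j)<s$. Node $j$ multiplies $w$ by its next $\lceil s-\rho(c,j)\rceil$ samples, and the sums are added up along the tree. Within time $2s+1\le2\tau_c(m)$, the leader holds $\hat\Sigma w$, where $\hat\Sigma$ averages at least $m$ fresh samples. By A2,
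$$\|\hat\Sigma-\Sigma\|_\star\le\sqrt{v/m}.\tag{3}$$

Algorithm 1 approximates $\gamma(\mu I-\Sigma)^{-1}b$. It uses the following rule for an array $y_{j,a}$ with $y_{j,0}=0$. Writing $k/2^j=a+\vartheta$ with $a$ an integer and $0\le\vartheta<1$, set
$$\mathcal I_j[y](k)=\begin{cases}\frac\vartheta2\,y_{j,a},&a\text{ even},\\ (1+\vartheta)\big(y_{j,a}+\frac12y_{j,a-1}\big),&a\text{ odd}.\end{cases}$$

**Algorithm 1: $\mathrm{Solve}(b;\mu,\gamma)$, with tolerance $\delta$**

**Parameters:** Let $h_0=\gamma/(4\lambda)$, and let $J$ be the least positive integer with $K:=2^J\ge32J^2/(\delta\sqrt{h_0})$. Put $\Gamma=100J^3$ and $\eta=\delta/(8J\Gamma^2K^2h_0)$. For $0\le j<J$, put $\beta_j=(1-2^{-j})/(1+2^{-j})$ and $m_j=16^jv/(4\lambda\eta)^2$.

**Initialize:** $u_k=0$ for $k\le0$, and $p_j=0$ for all $j$.

**For** $k=0,\dots,K-1$:

1. For each $j$ such that $k=a2^j$ with an integer $a\ge1$, compute
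$$w_{j,a}=u_k-2u_{k-2^j}+u_{k-2^{j+1}},\qquad y_{j,a}=\frac{\mu w_{j,a}-\mathrm{Batch}(w_{j,a},m_j)}{4\lambda}.$$
2. For each $j$, set $p_j\leftarrow\beta_jp_j+(1+\beta_j)\big(b-\sum_{i<J}\mathcal I_i[y](k)\big)$.
3. Set $u_{k+1}=u_k+\frac1J\sum_jp_j$.

**Return:** $h_0u_K$.

Now fix
$$p=\frac1{100\log_2(\kappa/\epsilon)},\qquad L=\lceil C\log(d/p)\rceil,\qquad\delta=\frac{p^2}{CL}.$$
Let $\mathrm{Power}(\mu,\gamma)$ apply $\mathrm{Solve}(\cdot\,;\mu,\gamma)$ successively $L$ times to a fresh standard Gaussian vector $u_{\rm in}$.

**Algorithm 2: MATEO**

**Initialize:** $\mu=2\lambda$ and $\gamma=\lambda$.

1. While $\gamma>\Lambda/20$, compute $\hat f=\|\mathrm{Power}(\mu,\gamma)\|^{1/L}$, set $\mu\leftarrow\mu-\gamma/\hat f+3\gamma/4$, and halve $\gamma$.
2. Let $u$ be $\mathrm{Power}(\mu,\gamma)$, normalized.
3. For $i=\lfloor\log_2(1/(4\epsilon))\rfloor,\dots,1,0$, compute $y=\mathrm{Batch}(u,C2^{-i}n/\epsilon^2)$ and put $P=I-uu^T$. Replace $u$ by the normalized output of $\mathrm{Solve}(u;\mu,\gamma/2)$, run on the modified samples
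$$\tilde A=PAP+yu^T+uy^T-(u^Ty)uu^T.$$

**Return:** $u$.

*Remark 1.* A product $\tilde Aw$ needs only the query $Pw$, so no matrix is formed. The schedule of batches is deterministic. A division by zero may return an arbitrary value.

### A. Convergence Analysis

**Theorem 1.** *Under A1 and A2, MATEO with any leader $c$ succeeds at $c$. Its running time is bounded by both*
$$\tilde O\big(\tau_c(n/\epsilon^2)+S_c\big)\qquad\text{and}\qquad\frac{Cn}{N\epsilon^2}+\tilde O(D+S_c).\tag{4}$$
*In particular, any node $o$ can succeed in time $\tilde O(T_o(\epsilon))$. Each message is one vector, the leader stores $O(\log(d\kappa/\epsilon))$ vectors, and other nodes store $O(1)$. The same holds if $u_{\rm in}$ is a fixed unit vector with $|q^Tu_{\rm in}|\ge1/2$, in which case MATEO is a span algorithm.*

The leading term of the second bound is the centralized one, with no logarithmic factor. The proof uses two lemmas. The first describes the solver and is proved in Appendix A.

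**Lemma 1.** *Let the samples be i.i.d. symmetric matrices with mean $\Sigma$ satisfying A2. Suppose that $0<\delta\le1/2$, $\Lambda/80\le\gamma\le\lambda$ and $\gamma I\preceq\mu I-\Sigma\preceq4\lambda I$. Put $F=\gamma(\mu I-\Sigma)^{-1}$. Then Solve returns $\hat Fb$ for a random matrix $\hat F$ that does not depend on $b$, and:*

*(i) $\|\hat F-F\|_\star\le\delta$.*

*(ii) If $x$ is a unit eigenvector of $\Sigma$ with $\|(A-\Sigma)x\|_{L^2}\le\theta\sqrt v$, then $\|(I-xx^T)\hat Fx\|_{L^2}\le\theta\delta$.*

*(iii) The running time is at most $(\delta^{-1}\log\kappa)^CS_c$.*

The second handles the starting vector and is proved in Appendix B.

**Lemma 2.** *In the setting of Lemma 1, let $F$ have top eigenpair $(f,q)$ with $f\in[1/2,1]$, and let $x=\mathrm{Power}(\mu,\gamma)$. For either choice of $u_{\rm in}$, the following hold with probability at least $1-p$. First, $\|x\|^{1/L}\in[0.99f,1.01f]$. Second, if all other eigenvalues of $F$ are at most $1/20$, then $\sin(x,q)\le1/4$.*

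*Proof of Theorem 1.* Each call uses fresh samples, so we analyze it conditionally on the past.

Step 1 maintains $\gamma\le\mu-\lambda_1\le2\gamma$. This holds initially. When it holds, Lemma 2 applies with $f=\gamma/(\mu-\lambda_1)$ and gives $|\gamma/\hat f-(\mu-\lambda_1)|\le0.03\gamma$. The new value of $\mu-\lambda_1$ then lies in $[0.72\gamma,0.78\gamma]$, so the invariant survives the halving.

Afterwards $\Lambda/40<\gamma\le\Lambda/20$. All other eigenvalues of $F$ are thus at most $\gamma/(\gamma+\Lambda)<1/20$, and Step 2 gives $\sin(u,q)\le1/4$.

Consider iteration $i$ of Step 3, and put $e=2^i\epsilon\le1/4$. We show that it reduces the error from at most $2e$ to at most $e$. This suffices, because $2e>1/4$ in the first iteration.

Let $\xi=y-\Sigma u$. By (3) and Chebyshev's inequality, $\|\xi\|\le e\gamma/20$ except with probability $2^{-i}/100$. Condition on such a $y$. The modified samples have mean $\tilde\Sigma=\Sigma+\xi u^T+u\xi^TP$, so $\|\tilde\Sigma-\Sigma\|\le e\gamma/10$. Their noise $P(A-\Sigma)P$ satisfies A2.

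Let $\tilde q$ be the top eigenvector of $\tilde\Sigma$. The Davis–Kahan bound $\sin(\tilde q,q)\le2\|\tilde\Sigma-\Sigma\|/(\lambda_1-\lambda_2)$ [20] gives $\sin(\tilde q,q)\le e/100$. Hence $\theta:=\sin(u,\tilde q)\le2.01e$. By Weyl's inequality, Lemma 1 applies to $F=\frac\gamma2(\mu I-\tilde\Sigma)^{-1}$. Its top eigenvalue exceeds $0.23$, and the others are below $0.025$. Since $\|P\tilde q\|=\theta$, part (ii) applies to $\tilde q$.

Write $u=\sqrt{1-\theta^2}\,\tilde q+\theta u_\perp$ and $\tilde P=I-\tilde q\tilde q^T$. Parts (i) and (ii) give
$$\|\tilde P\hat Fu-\theta Fu_\perp\|_{L^2}\le2\theta\delta,\qquad\|\tilde q^T(\hat F-F)u\|_{L^2}\le\delta.$$
Except with probability $5\cdot10^4\delta^2\le p$, these two errors are at most $\theta/100$ and $1/100$. In that case
$$\sin(\hat Fu,\tilde q)\le\frac{0.035\,\theta}{0.23\cdot0.86-0.01}\le0.19\,\theta,$$
and so $\sin(\hat Fu,q)\le e$. The failure probabilities of all steps sum to less than $1/4$.

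There are $\tilde O(1)$ calls to Solve, each taking time $\tilde O(S_c)$. The remaining batches take time at most $\sum_i2\tau_c(C2^{-i}n/\epsilon^2)$. Both bounds in (4) now follow from (1). For node $o$, choose the minimizing leader in (2), forward its output, and use (1) again. Finally, Solve needs only the last three iterates and the last two vectors $y_{j,a}$ at each level $j$. ■

*Remark 2.* One schedule can serve all nodes. Let $t_o$ be the time needed above for $o$; that run uses only the ball of radius $t_o$ around $o$. Select disjoint balls greedily by increasing radius, run their algorithms in parallel, and let each node adopt and forward the first result it obtains. Every ball meets a selected ball of no larger radius, so each $o$ succeeds by time $3t_o$.

### B. Optimality

**Theorem 2.** *Fix any network, node $o$ and parameters $\lambda,\Lambda,v,\epsilon$. Suppose that one of the following holds.*

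*(a) We have $d\ge1250N\kappa T_o(\epsilon)$, and an arbitrary randomized algorithm succeeds at node $o$ at time $T$ for every bounded law satisfying A1 and A2.*

*(b) We have $d\ge\sqrt\kappa$ and $v\ge\lambda^2\sqrt\kappa$. A span algorithm with a fixed unit starting vector $u_{\rm in}$ succeeds at node $o$ at time $T$ for every bounded law $A=xx^T$ satisfying A1, A2 and $|q^Tu_{\rm in}|\ge1/2$.*

*Then*
$$T\ge\frac{T_o(\epsilon)}{C\log^{10}\big(N\kappa T_o(\epsilon)\big)}.$$

Theorem 1 matches this bound in both settings. The restriction on algorithms in (b) reflects the fact that a generic product reveals a rank-one sample completely, after which unlimited messages could pool the raw data.

The proof treats the two terms of (2) separately, in Appendices C and D.

**Lemma 3.** *Under (a) or (b), $T\ge1$ and $V_o(T)\ge n/(768\epsilon^2)$.*

**Lemma 4.** *Under (a) or (b), if $T\le T_o(\epsilon)$, then some node $c$ satisfies $\rho(o,c)+S_c\le CT\log^{10}(N\kappa T_o(\epsilon))$.*

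*Proof of Theorem 2.* We may assume $T\le T_o(\epsilon)$. Lemma 3 and (1) give $\tau_o(n/\epsilon^2)\le768(1+T)\le CT$. Add the bound of Lemma 4. ■

## IV. Results for Specific Networks

Let every edge have latency $1/T_c$. Assume $n\ge1$, and assume that the total number of rounds $R=tT_c$ is at least one. Call an algorithm *order-optimal at time $t$* if every node succeeds with $\epsilon=C_0\sqrt{n/(Nt)}\le1/4$, for a fixed large constant $C_0$. In this section, lower bounds are in the sense of Theorem 2(a), and tildes hide powers of $\log(dN\kappa t)$.

### A. Transient Time and Number of Rounds

**Corollary 1.** *On every graph, the time from which order-optimality is attainable is $\tilde\Theta(D+\min_cS_c)$.*

*Proof.* For sufficiency, use the second bound in (4) and broadcast the result. The condition $\epsilon\le1/4$ holds because $S_c\ge n/N$.

Conversely, Theorem 2 gives $t=\tilde\Omega(\min_cS_c)$. By Lemma 3, every ball of radius $t$ contains at least $N/(768C_0^2)$ nodes. A shortest path of length $D$ contains the centers of at least $D/(3t)$ disjoint such balls. Thus $D=O(t)$. ■

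With zero latency this time is $\tilde\Theta(n/N+\sqrt\kappa)$, which is the fully connected benchmark.

**Corollary 2.** *Let $t$ exceed $n/N+\sqrt\kappa$ by a sufficient polylogarithmic factor, and put*
$$R_*=1+\min\{\sqrt\kappa,\ (n/t)^{1/3}\}\le1+N^{1/3}.$$
*On a graph whose diameter is $\mathrm{diam}$ hops, $\tilde O(\mathrm{diam}\cdot R_*)$ rounds in total suffice for order-optimality at time $t$, and $\tilde\Omega(R_*)$ rounds are necessary.*

*Proof.* We have $\min\{m,t/R\}\le\tau_c(m)\le1+m/N+\min\{m,D\}$, with $D=\mathrm{diam}\cdot t/R$. Also, for $x>0$,
$$\sum_{k\le\sqrt\kappa}\min\{n/k^4,x\}\asymp\min\{n,\ x\sqrt\kappa,\ x^{3/4}n^{1/4}\}.$$
Apply Corollary 1, using $x=D$ for sufficiency and $x=t/R$ for necessity. ■

This is tight on complete graphs, expanders and all other graphs of polylogarithmic diameter. The schedule in [1] uses order $t\,T_{mix}\log(Nt)$ rounds.

### B. Grids

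**Corollary 3.** *On a grid of fixed dimension $g$ and side length $N^{1/g}$, with $T_c=1$, the transient time is*
$$\tilde\Theta\Big(\frac nN+\sqrt\kappa+D\Big)\ \text{ for }g\le3,\qquad\tilde\Theta\Big(\frac nN+\sqrt\kappa+D+n^{\frac1{g+1}}\kappa^{\frac{g-3}{2g+2}}\Big)\ \text{ for }g\ge4.$$

*Proof.* Here $V_c(s)\asymp s\min\{N,(1+s)^g\}$, so $\tau_c(m)\asymp1+m/N+m^{1/(g+1)}$. Hence
$$S_c\asymp\sqrt\kappa+\frac nN+n^{1/(g+1)}\sum_{k\le\sqrt\kappa}k^{-4/(g+1)}.$$
For $g\ge4$ the sum has order $\kappa^{(g-3)/(2g+2)}$. For $g\le3$ it is $O(\log\kappa)$, and $n^{1/(g+1)}\le\max\{n/N,N^{1/g}\}$. ■

The extra term can dominate. Take $g=4$, $N=\kappa^2$ and $n=\kappa^{5/2}$. The benchmark and the diameter both have order $\kappa^{1/2}$, yet the transient time is $\tilde\Theta(\kappa^{3/5})$. Theorem 2(b) also applies to these parameters.

## V. Conclusion

Formula (2) gives the time needed for distributed, streaming PCA from Oja corrections on every network, up to logarithmic factors. These factors have large exponents, and we make no claim about practical performance. The algorithm needs to know the graph and the bounds $\lambda,\Lambda,v$.

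The lower bound uses rare, large samples, so lighter tails may permit faster algorithms. That question, a bandwidth-limited lower bound for unrestricted algorithms on rank-one data, and the case of several eigenvectors are not settled here.

## Appendix A: Proof of Lemma 1

We use the following result from the literature.

**Proposition 1** (Spijker [21]). *If $\mathcal R$ is a ratio of polynomials of degree at most $r$, with no pole on the unit circle, then $\int_{|z|=1}|\mathcal R'(z)|\,|dz|\le2\pi r\max_{|z|=1}|\mathcal R(z)|$.*

If $\mathcal R$ is also analytic on the closed unit disk, Cauchy's formula for $\mathcal R'$ bounds the $k$-th Taylor coefficient of $\mathcal R$ by $(r/k)\max_{|z|=1}|\mathcal R|$.

Consider the scalar version of Steps 2–3 of Algorithm 1, with $b-\sum_i\mathcal I_i[y](k)$ replaced by $f_k-hu_k$. It is linear and time-invariant, so $u_k=\sum_{l<k}G_{k-l}(h)f_l$ for some polynomials $G_k$. Put $G_k=0$ for $k\le0$, and write $\nabla^2u_k=u_k-2u_{k-1}+u_{k-2}$.

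**Lemma 5.** *With suprema taken over $h\in[h_0,1]$,*
$$\sum_{k\le K}\sup_h|\nabla^2G_k(h)|\le\Gamma,\qquad\max_{k\le K}\sup_h|G_k(h)|\le K\Gamma,\qquad\sup_h\Big|1-h\sum_{k\le K}G_k(h)\Big|\le\frac\delta2.$$

*Proof.* Put $s=(1-z)/(1+z)$ and $\omega_j=2^{-j}$, and define
$$\phi=\frac1J\sum_j\frac1{s+\omega_j},\qquad\psi=\frac1J\sum_j\Big(\omega_j+\frac{1-\omega_j^2}{s+\omega_j}\Big),\qquad\chi=(2-h)s+h\psi.$$
Note that $\chi=2s+h(1-s^2)\phi$ and $(1+\beta_j)/(1-\beta_jz)=(1+s)/(s+\omega_j)$. The recursion therefore gives $G:=\sum_kG_kz^k=(1-s^2)\phi/\chi$. It follows that
$$(1-z)^2G=4z\,(s\phi)\frac s\chi,\qquad\frac{1-hG}{1-z}=\frac{1+s}\chi.\tag{5}$$
Both functions are rational in $z$, of degrees at most $J+2$ and $J+1$. They are analytic on the closed disk, because $\operatorname{Re}\chi>0$ when $\operatorname{Re}s\ge0$, and $\chi\sim(2-h)s$ at infinity.

On the circle, by conjugate symmetry, we may take $s=iy$ with $y\ge0$. Then $|s\phi|\le1$, and
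$$\operatorname{Re}\psi=\frac1J\sum_j\frac{\omega_j(1+y^2)}{\omega_j^2+y^2},\qquad|\operatorname{Im}\psi|=\frac1J\sum_j\frac{y(1-\omega_j^2)}{\omega_j^2+y^2}\le\frac1y.$$
For $x\in[\omega_{J-1},1]$, some $\omega_j$ lies in $[x/2,x]$. Keeping only that term gives
$$\operatorname{Re}\psi\ge\frac2{5Jx}\qquad\text{whenever }y\le x.\tag{6}$$

We claim that $|\operatorname{Im}\psi|\le3J\operatorname{Re}\psi$. For $y<\omega_{J-1}$ this holds term by term. For $\omega_{J-1}\le y\le1$, use (6) with $x=y$. For $y>1$, the term $j=0$ gives $\operatorname{Re}\psi\ge1/J$.

Since $\operatorname{Re}\chi=h\operatorname{Re}\psi$, we obtain $y\le|\operatorname{Im}\chi|+h|\operatorname{Im}\psi|\le4J|\chi|$. For $y\le\sqrt h$, we can also use (6) with $x=\sqrt h\ge2/K=\omega_{J-1}$. Together these give
$$|\chi|\ge\max\{y,\sqrt h\}/(4J).$$

The functions in (5) are thus bounded by $16J$ and $8J/\sqrt h$. Proposition 1 yields
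$$|\nabla^2G_k|\le\frac{48J^2}k,\qquad\Big|1-h\sum_{k\le K}G_k\Big|\le\frac{16J^2}{K\sqrt h}\le\frac\delta2.$$
Summing the first inequality proves the first claim. The second claim follows from $G_k=\sum_{l=1}^k(k-l+1)\nabla^2G_l$. ■

*Proof of Lemma 1.* We first show that the second differences reconstruct the iterates. With $k/2^j=a+\vartheta$, define the linear extrapolation
$$\Pi_j(k)=u_{a2^j}+\vartheta\big(u_{a2^j}-u_{(a-1)2^j}\big).$$
At level $j+1$ the fractional part is $\vartheta/2$ for even $a$, and $(1+\vartheta)/2$ for odd $a$. Substitution gives $\Pi_j(k)-\Pi_{j+1}(k)=\mathcal I_j[w](k)$ in both cases. For $0\le k<K$ we have $\Pi_0(k)=u_k$ and $\Pi_J(k)=0$, so
$$u_k=\sum_{j<J}\mathcal I_j[w](k).\tag{7}$$

We also need two counting facts. First, the coefficients of a given $y_{j,a}$ in $\mathcal I_j[y](k)$ are nonnegative and sum over $k$ to at most $2^{j+1}$. Second, $w_{j,a}=\sum_{l,l'=0}^{2^j-1}\nabla^2u_{a2^j-l-l'}$, and each $\nabla^2u_k$ occurs at most $2^j$ times as $a$ varies. Thus, in any norm,
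$$\sum_a\|w_{j,a}\|\le2^j\sum_{k\le K}\|\nabla^2u_k\|.\tag{8}$$

Let $H=(\mu I-\Sigma)/(4\lambda)$, so that $h_0I\preceq H\preceq I$ and $F=h_0H^{-1}$. The algorithm is linear in $b$. Write $u_k=U_kb$, $w_{j,a}=W_{j,a}b$ and $y_{j,a}=(H+Z_{j,a})w_{j,a}$. Each $Z_{j,a}$ is independent of $W_{j,a}$, and $\|Z_{j,a}\|_\star\le\eta4^{-j}$ by (3). From (7),
$$U_k=\sum_{l<k}G_{k-l}(H)(I-E_l),\qquad E_l=\sum_j\mathcal I_j[ZW](l),$$
where $ZW$ is the array $Z_{j,a}W_{j,a}$. Bars will denote the deterministic quantities obtained by setting all $Z_{j,a}=0$.

*(i)* Put $e=\sum_{k<K}\|E_k\|_\star$, which is finite by induction on $k$. Lemma 5 gives $\sum_{k\le K}\|\nabla^2U_k\|_\star\le\Gamma(K+e)$. The counting facts then give
$$e\le\sum_{j<J}2^{j+1}\cdot\eta4^{-j}\cdot2^j\,\Gamma(K+e)=2J\eta\Gamma(K+e).$$
Since $2J\eta\Gamma\le1/2$, we get $e\le4J\eta\Gamma K$. Therefore
$$h_0\|U_K-\bar U_K\|_\star\le h_0K\Gamma e\le\delta/2.$$
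Lemma 5 also gives $\|h_0\bar U_K-F\|\le\delta/2$.

*(ii)* The matrix $\bar W_{j,a}$ is a polynomial in $H$, so $\bar W_{j,a}x$ is a multiple of $x$. Hence
$$\|Z_{j,a}W_{j,a}x\|_{L^2}\le\eta4^{-j}\big(\theta\|\bar W_{j,a}\|+\|(W_{j,a}-\bar W_{j,a})x\|_{L^2}\big).$$
Put $e_x=\sum_{k<K}\|E_kx\|_{L^2}$. Applying (8) to $\bar U$ and to $(U-\bar U)x$ gives $e_x\le2J\eta\Gamma(\theta K+e_x)$. As in (i), $h_0\|(U_K-\bar U_K)x\|_{L^2}\le\theta\delta/2$. Finally, $\bar U_Kx$ is a multiple of $x$.

*(iii)* Level $j$ uses fewer than $k=K2^{-j}$ batches, each with
$$m_j=\frac v{\gamma^2k^4}\Big(\frac{K^2h_0}\eta\Big)^2.$$
Minimality of $J$ gives $K\sqrt{h_0}\le64J^2/\delta$ and $J=O(\log(\kappa/\delta))$. So $m_j\le(J/\delta)^Cn/k^4$ and $K\le(J/\delta)^C\sqrt\kappa$. The terms of $S_c$ decrease, so $k\,\tau_c(n/k^4)\le\max\{1,2k/\sqrt\kappa\}S_c$. Apply (1) and sum over the $J$ levels. ■

## Appendix B: Proof of Lemma 2

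Let $B_l=\hat F_l\cdots\hat F_1$ and $x_l=B_lu_{\rm in}$. Expanding the product of independent factors gives, for $l\le L$,
$$\|B_l\|_\star\le(f+\delta)^l\le2f^l,\qquad\|B_L-F^L\|_\star\le(f+\delta)^L-f^L\le4L\delta f^L.$$
For either starting vector and any independent random matrix $X$, we have $\|q^TXu_{\rm in}\|_{L^2}\le\|X\|_\star$.

Each of the following fails with probability at most $p/4$:
$$|q^Tu_{\rm in}|\ge p/4,\qquad|q^T(B_L-F^L)u_{\rm in}|\le pf^L/8,\qquad\|x_L\|\le4\sqrt{d/p}\,f^L.$$
The first uses the bound on the Gaussian density, and the other two use Chebyshev's inequality. Together they give $|q^Tx_L|\ge pf^L/8$. The first claim follows by taking $L$-th roots.

For the second claim, let $\alpha_l=\|(I-qq^T)x_l\|_{L^2}$. Then $\alpha_0\le\sqrt d$ and
$$\alpha_l\le\alpha_{l-1}/20+\delta(\alpha_{l-1}+2f^{l-1}).$$
Dividing by $f^l$ and iterating gives $\alpha_L\le(\sqrt d\,2^{-L}+8\delta)f^L$. Except with probability $p/4$, we therefore have $\|(I-qq^T)x_L\|\le2\alpha_L/\sqrt p\le pf^L/32$. Hence $\sin(x_L,q)\le1/4$. ■

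## Appendix C: Proof of Lemma 3

This is a standard two-point argument; see [4] for related centralized bounds. Here and in Appendix D, matrices are padded with zeros to dimension $d$. In case (b), we take $u_{\rm in}$ as the first basis vector.

Let $a=\lambda/2$ and $y=4\epsilon\Lambda$, and put
$$\Sigma_\pm=\begin{pmatrix}a&\pm y\\\pm y&a-\Lambda\end{pmatrix}.$$
Both matrices are positive semidefinite and satisfy A1. Their top eigenvectors make angles $\pm\frac12\arctan(8\epsilon)$ with the first axis, so the sine between them exceeds $2\epsilon$. A successful algorithm therefore distinguishes the two means with probability at least $3/4$. At most $V_o(T)$ samples can influence its output.

Suppose that $n<512\epsilon^2$, which can happen only in case (a). Taking $A=\Sigma_\pm$ shows that one sample is needed. So $V_o(T)\ge T\ge1$, which proves the lemma in this case.

Otherwise, take
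$$A=\frac\zeta p\begin{pmatrix}a&\sigma s\\\sigma s&a-\Lambda\end{pmatrix},$$
where $\zeta$ is Bernoulli$(p)$ and $\sigma\in\{-1,1\}$ is independent of $\zeta$, with mean $\pm y/s$. The parameters are as follows.

- If $v\ge\lambda^2$, let $p=\lambda^2/v$ and $s^2=a(a-\Lambda)\ge\lambda^2/6$. Then $A$ has the form $xx^T$ and $\|\mathbb EA^2\|\le v$.
- If $v<\lambda^2$, let $p=1$ and $s^2=v/8$. Then $A\succeq0$ and its variance is at most $s^2$.

In both cases $y/s\le1/2$ and $p/s^2\le8/v$. The Kullback–Leibler divergence between the two laws is at most $3p(y/s)^2\le384\epsilon^2/n$. By Pinsker's inequality, the total divergence must be at least $1/2$. Hence $T\ge1$ and $V_o(T)\ge n/(768\epsilon^2)$. ■

## Appendix D: Proof of Lemma 4

Put $b=\lceil\log_2(200N\kappa T_o(\epsilon))\rceil$, and let $J\ge0$ be the largest integer with $4Jb2^J\le\sqrt\kappa$. Note that $J\le b$. If $J=0$, then $S_o\le8b\,\tau_o(n)\le CbT$ by Lemma 3, and we are done. Assume $J\ge1$.

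### 1) A path that contains every scale

Take the complete binary tree with depths $0,\dots,J-1$. List its vertices recursively in the order left subtree, root, right subtree. Replace each vertex of depth $j$ by a *block* of $b$ consecutive links, each of length $1/(Jb2^j)$.

The result is a path with sites $0,\dots,M$, in which link $\ell$ joins sites $\ell-1$ and $\ell$ and has length $h_\ell$. By construction,
$$\sum_{\ell=1}^Mh_\ell=1,\qquad h_\ell\ge8/\sqrt\kappa,\qquad M+1\le\sqrt\kappa/4.$$
Set $h_0=h_{M+1}=1$ and $\pi_\ell=(h_\ell+h_{\ell+1})/4$. Then $\sum_{\ell=0}^M\pi_\ell=1$ and $\pi_0,\pi_M\ge1/4$. Define a symmetric matrix $\mathcal L$ by
$$u^T\mathcal Lu=\sum_{\ell=1}^M\frac{(f_\ell-f_{\ell-1})^2}{h_\ell},\qquad f_\ell=\frac{u_\ell}{\sqrt{\pi_\ell}}.$$
It annihilates the unit vector $\varphi=(\sqrt{\pi_\ell})_\ell$.

By Cauchy–Schwarz, $(f_\ell-f_{\ell'})^2\le u^T\mathcal Lu$ for all $\ell,\ell'$. Also $\|u\|^2\le\max_\ell f_\ell^2$. If $u\perp\varphi$, then $f$ has $\pi$-mean zero, so $\|u\|^2\le u^T\mathcal Lu$. For arbitrary $u$, the bound $f_0^2\le4u_0^2$ gives $\|u\|^2\le8u_0^2+2u^T\mathcal Lu$.

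Consequently $\Sigma_0=\lambda I-2\Lambda\mathcal L$ has top eigenpair $(\lambda,\varphi)$ and eigengap at least $2\Lambda$. Moreover,
$$\Sigma_0-8\Lambda e_0e_0^T\preceq(\lambda-\Lambda)I.\tag{9}$$

The off-diagonal entry of $\Sigma_0$ at link $\ell$ is
$$w_\ell=\frac{2\Lambda}{h_\ell\sqrt{\pi_{\ell-1}\pi_\ell}}\le\frac{8\Lambda}{h_\ell^2}\le\frac\lambda8.$$
The diagonal entries of $2\Lambda\mathcal L$ are also at most $\lambda/8$. We can therefore write
$$\Sigma_0=\Delta+\sum_\ell w_\ell E_\ell,\qquad E_\ell=(e_{\ell-1}+e_\ell)(e_{\ell-1}+e_\ell)^T,$$
where $\Delta$ is diagonal with entries in $[5\lambda/8,\lambda]$. Note that $E_\ell^2=2E_\ell$ and $\sum_\ell E_\ell\preceq4I$.

In both laws below, link $\ell$ is *active* in a sample with probability
$$p_\ell=\min\{1,\ 1024/(nh_\ell^4)\}.$$
Whenever $p_\ell<1$, we have $w_\ell^2/p_\ell\le v/16$.

### 2) Crossing the path is slow

Consider the points with time at most $T$. Add an output point $z_*$, preceded by all $(i,s)$ with $s+\rho(i,o)\le T$. The relation $\prec$ is transitive. Define the *progress* $\operatorname{pr}(z)$ as the largest $\ell\ge0$ for which there is a chain $z_1\prec\cdots\prec z_\ell\prec z$ with link $k$ active at $z_k$ for each $k$.

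**Lemma 6.** *If $\rho(o,c)+S_c>Cb^{10}T$ for every $c$, then $\operatorname{pr}(z_*)<M$ with probability at least $0.99$.*

*Proof.* For a block of depth $j$, put $m_j=1/(2p_\ell)$, where $\ell$ is any of its links. Then $m_j\ge n16^{-j}/(2048J^4b^4)$. Call a step $(i,t)\prec(i',t')$ *fast* for this block if $V_i(t'-t+1)\le m_j$.

A point $(i,t)$ has at most $V_i(s+1)$ successors within time $s$, so it has at most $m_j$ fast successors. Samples at distinct points are independent. The expected number of chains that activate the $b$ links of the block in order, using only fast steps, is therefore at most $NT2^{1-b}$. There are fewer than $\kappa$ blocks. With probability at least $0.99$, no block has such a chain.

On this event, suppose that a chain crosses all $M$ links before $z_*$. Within each block of depth $j$, it makes a step that is not fast. That step satisfies
$$\tau_i(m_j)\le t'-t+2\le3(t'-t).\tag{10}$$

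The links belonging to a subtree are consecutive. Define the *duration* of the subtree as the time between the first and last chain points on these links. The durations of the two child subtrees sum to at most that of their parent. Descending always into the shorter child, we find nested subtrees rooted at depths $j=0,\dots,J-1$, with durations at most $T2^{-j}$.

Let $c$ be the node of a chain point in the last of these subtrees. Then $\rho(o,c)\le T$. Every chain point in the depth-$j$ subtree is within distance $T2^{-j}$ of $c$. Apply (10) to the root block of that subtree, and then use (1). This gives $\tau_c(m_j)\le4T2^{-j}$, and hence
$$\tau_c(n16^{-j})\le C(Jb)^4\,T2^{-j},\qquad0\le j<J.$$

Each range $2^j\le k<2^{j+1}$ with $j<J$ thus contributes at most $C(Jb)^4T$ to $S_c$. By maximality of $J$, there are fewer than $8(J+1)b2^J$ remaining terms, each at most $C(Jb)^4T2^{-J}$. Altogether $\rho(o,c)+S_c\le C(Jb)^5T\le Cb^{10}T$, a contradiction. ■

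Suppose that the conclusion of Lemma 4 is false, so that Lemma 6 applies. It remains to construct laws under which the algorithm fails when $\operatorname{pr}(z_*)<M$.

### 3) Rank-one data and span algorithms

In case (b), $p_\ell\le\lambda^2/(4v)$, so $\sum_\ell p_\ell\le1/16$. Draw $x$ as follows.

- With probability $p_\ell$, take $x=\sqrt{w_\ell/p_\ell}\,(e_{\ell-1}+e_\ell)$ and call link $\ell$ active.
- For each site $\ell$, with probability $1/(2M+2)$, take $x=\sqrt{(2M+2)\Delta_{\ell\ell}}\,e_\ell$.
- Otherwise take $x=0$.

An independent random sign makes $x$ centered. The matrix $A=xx^T$ has mean $\Sigma_0$, and
$$\|\mathbb EA^2\|\le v/2+(2M+2)\lambda^2\le v.$$
The starting vector $e_0$ has overlap $\sqrt{\pi_0}\ge1/2$ with $q=\varphi$.

A product can extend a support contained in $\{0,\dots,\ell-1\}$ beyond that set only to site $\ell$, and only when link $\ell$ is active. By induction, the query at $z$ is supported on $\{0,\dots,\operatorname{pr}(z)\}$, and the same holds for the output at $z_*$. If $\operatorname{pr}(z_*)<M$, then $\hat u_M=0$, so $\sin(\hat u,q)\ge\sqrt{\pi_M}\ge1/2$. This contradicts success.

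### 4) Arbitrary algorithms

In case (a), let $Q=N\lfloor T\rfloor$ and $\nu=2\cdot10^4Q(M+1)$. Replace each site by a copy of $\mathbb R^\nu$. The total dimension is at most $1250N\kappa T\le d$.

Fix a unit vector $\theta_0\in\mathbb R^\nu$. Draw independent Haar orthogonal matrices $O_1,\dots,O_M$ once, and set $\theta_\ell=O_\ell\theta_{\ell-1}$. Let $E_\ell^O$ be the symmetric matrix of the quadratic form $\|O_\ell u_{\ell-1}+u_\ell\|^2$. With independent $\zeta_\ell\sim\mathrm{Bernoulli}(p_\ell)$ indicating the active links, put
$$A=\Delta\otimes I-8\Lambda\,e_0e_0^T\otimes(I-\theta_0\theta_0^T)+\sum_\ell\frac{\zeta_\ell}{p_\ell}w_\ell E_\ell^O.$$
This matrix is bounded. It is positive semidefinite because $\kappa\ge64$.

The orthogonal change of variables $u_\ell=O_\ell\cdots O_1u'_\ell$ turns $E_\ell^O$ into $E_\ell\otimes I$. The variance is therefore at most $v/2$, and the mean becomes
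$$\Sigma_0\otimes\theta_0\theta_0^T+(\Sigma_0-8\Lambda e_0e_0^T)\otimes(I-\theta_0\theta_0^T).$$
By (9), A1 holds. In the original variables, $q=(\sqrt{\pi_\ell}\,\theta_\ell)_\ell$.

Condition on the algorithm's randomness and on all activations, and assume $\operatorname{pr}(z_*)<M$. Only the $O_\ell$ remain random. If link $\ell$ is active at $z$, call $O_\ell u_{\ell-1}(z)$ and $O_\ell^Tu_\ell(z)$ its *probes* at $z$. The correction at $z$ is determined by the query and the probes. Define:

- $Z_\ell$, the set of points $z$ at which link $\ell$ is active and $\operatorname{pr}(z)<\ell-1$;
- $\mathcal G_\ell$, the $\sigma$-field generated by all $O_k$ with $k\ne\ell$ and by the probes of link $\ell$ at points of $Z_\ell$;
- $X_\ell$, the span of the vectors $u_{\ell-1}(z)$ and $O_\ell^Tu_\ell(z)$ over $z\in Z_\ell$.

Also put $X_{M+1}=\operatorname{span}(\hat u_M)$. All these subspaces have dimension at most $2Q$, and $X_1=\{0\}$.

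Suppose that $\operatorname{pr}(z)<\ell$. Every $z'\prec z$ then has $\operatorname{pr}(z')<\ell$. If link $\ell$ is active at such a $z'$, then $z'\in Z_\ell$, since otherwise $\operatorname{pr}(z)\ge\ell$. By induction on time, the query or output at $z$ depends only on $(O_k)_{k\ne\ell}$ and on earlier probes of link $\ell$ at points of $Z_\ell$. This has two consequences.

First, $X_\ell$ and $X_{\ell+1}$ are both $\mathcal G_\ell$-measurable. For $\ell=M$ this uses $\operatorname{pr}(z_*)<M$.

Second, given the other matrices, the probes at $Z_\ell$ form an adaptive sequence of products with $O_\ell$ and $O_\ell^T$. Each such product conditions a Haar matrix on the image or preimage of one known vector. Given $\mathcal G_\ell$, the matrix $O_\ell$ is therefore known on $X_\ell$, and it is a uniformly random isometry from $X_\ell^\perp$ onto $(O_\ell X_\ell)^\perp$.

Let $P_\ell$ be the orthogonal projection onto $X_\ell$. The vector $\theta_{\ell-1}$ is $\mathcal G_\ell$-measurable. So, given $\mathcal G_\ell$, the vector $\theta_\ell$ is the sum of the known vector $O_\ell P_\ell\theta_{\ell-1}$ and a uniform point on a centered sphere. That sphere has radius at most one, in a subspace of dimension at least $\nu-2Q$. The cross term has mean zero, and thus
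$$\mathbb E\|P_{\ell+1}\theta_\ell\|^2\le\mathbb E\|P_\ell\theta_{\ell-1}\|^2+\frac{2Q}{\nu-2Q}.$$

Summing over $\ell$ gives $\mathbb E(\hat u_M^T\theta_M)^2\le2QM/(\nu-2Q)\le10^{-4}$. With conditional probability at least $0.99$, we have $|\hat u_M^T\theta_M|\le0.1$. In that case
$$|\hat u^Tq|\le\sqrt{1-\pi_M}+0.1<0.967,$$
so $\sin(\hat u,q)>1/4\ge\epsilon$.

By Lemma 6, the algorithm fails with probability at least $0.98$ on average over $O_1,\dots,O_M$. It therefore fails with at least that probability for some fixed choice of these matrices. This contradicts success and proves Lemma 4. ■
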